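# A short proof of the stability of metric regularity under set-valued perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ and $G$ be set-valued mappings between Banach spaces, with $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)$. Suppose that $F$ is metrically regular with constant $c$ on $B(\bar x,a)\times B(\bar y,b)$, that $G$ is Hausdorff Lipschitz with constant $k<1/c$ on $B(\bar x,a)$, and that $\operatorname{diam}G(\bar x)<b$. He and Xu proved that $F+G$ is then metrically regular at $\bar x$ for $\bar y+\bar z$ with constant $c/(1-ck)$, provided that either its graph is locally closed at this point or $F$ and $G$ both have closed graphs. We prove both results by one short induction. It needs no variational principle, no auxiliary metric and no equivalent reformulation of metric regularity. It also gives an explicit neighborhood, and it allows the diameter of $G(\bar x)$ to be replaced by its radius about $\bar z$. An example shows that the bound must be strict.

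**Keywords** Metric regularity · Set-valued perturbation · Lyusternik–Graves iteration · Graph regularity

**Mathematics Subject Classification (2010)** 49J53 · 49K40

## 1 Introduction

Throughout, $X$ and $Y$ are Banach spaces and $B(x,r)$ is the closed ball of radius $r$ about $x$. We write $d(x,D):=\inf_{u\in D}\|x-u\|$, with $d(x,\emptyset)=+\infty$, and $e(C,D):=\sup_{x\in C}d(x,D)$, with $e(\emptyset,D)=0$. The diameter of $C$ is $\operatorname{diam}C$. A mapping $F:X\rightrightarrows Y$ has graph $\operatorname{gph}F:=\{(x,y)\mid y\in F(x)\}$ and inverse $F^{-1}(y):=\{x\mid y\in F(x)\}$. We call a set locally closed at one of its points if it meets some neighborhood of that point in a closed set.

Given $(\bar x,\bar y)\in\operatorname{gph}F$, the mapping $F$ is **metrically regular** at $\bar x$ for $\bar y$ with constant $c>0$ if
$$d(x,F^{-1}(y))\le c\,d(y,F(x))$$
for all $(x,y)$ in a neighborhood of $(\bar x,\bar y)$.

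By the extended Lyusternik–Graves theorem, a mapping with locally closed graph keeps this property when a single-valued function with Lipschitz constant $k<1/c$ is added to it; see [5,6,7]. For set-valued perturbations this is false in general [6, Example 5I.1]. Adly, Cibulka and Ngai [1, Theorem 3.2] obtained a positive result for mappings with closed graphs by bounding the diameter of the perturbation at $\bar x$. He and Xu relaxed their bound as follows.

**Theorem 1** ([8, Theorems 4 and 5]) *Let $F,G:X\rightrightarrows Y$, $(\bar x,\bar y)\in\operatorname{gph}F$, $(\bar x,\bar z)\in\operatorname{gph}G$ and $H:=F+G$. Let $a,b,c,k>0$ satisfy $ck<1$,*
$$d(x,F^{-1}(y))\le c\,d(y,F(x))\quad\text{for all }(x,y)\in B(\bar x,a)\times B(\bar y,b),\tag{1}$$
$$e(G(x),G(x'))\le k\|x-x'\|\quad\text{for all }x,x'\in B(\bar x,a),\tag{2}$$
*and $\operatorname{diam}G(\bar x)<b$. Assume one of the following:*

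*(A) $\operatorname{gph}H$ is locally closed at $(\bar x,\bar y+\bar z)$;*

*(B) $\operatorname{gph}F$ and $\operatorname{gph}G$ are closed.*

*Then $H$ is metrically regular at $\bar x$ for $\bar y+\bar z$ with constant $\frac{c}{1-ck}$.*

The proofs of such local results that we know of rest on Ekeland's variational principle. It is used twice in [1]. In [8], case (A) is reduced to small residuals $d(y,H(x))$ by a quoted equivalence. The principle is then applied to a piece of $\operatorname{gph}H$ with a new norm, and the argument ends by contradiction. Case (B) takes a second proof, which lifts the problem to $\operatorname{gph}F$ by another quoted equivalence and passes to the limit in three parameters.

Among related works, Ngai, Tron and Théra [12] treat sums through error bounds for an epigraphical multifunction. Cibulka and Roubal [4] simplify perturbation proofs by applying Ekeland's principle to the distance to the graph. Cibulka [3, Section 5] treats set-valued perturbations of almost regular mappings without that distance, starting from an approximate variational principle and an Ioffe-type criterion. There is also a later article of He and Xu [9]. We have not checked [9] or the detailed proofs in [3,4], so our comparison with [3,4] concerns only the tools they use.

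This paper proves Theorem 1 directly from the definitions. The ingredients are classical:

- The iteration is that of Lyusternik and Graves [5,7], in the set-valued form familiar from Nadler [11] and Arutyunov [2].
- The number $m$ in (7) below is a weighted distance to $\operatorname{gph}H$. It comes from Thibault's graph regularity (see [10, Definition 2.4 and Proposition 2.5]) and is also the central tool of [4].
- Comparison with the reference point is the usual way of handling large residuals.

The simplification comes from starting the iteration at a near-minimizer for $m$, which need not be the given point $x$. One inequality, preserved at each step, then keeps the iterates in the region where (1) and (2) apply and gives the exact constant. Small and large residuals need no separate treatment, and (A) and (B) are distinguished only when passing to the limit. No result cited above is used in the proof.

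## 2 A direct proof of stability under set-valued perturbations

Let $F,G,H,\bar x,\bar y,\bar z$ be as in the first sentence of Theorem 1. For positive $c,k$ with $ck<1$, put
$$\bar w:=\bar y+\bar z,\qquad \delta:=\sup_{z\in G(\bar x)}\|z-\bar z\|,\qquad \tau:=\frac{c}{1-ck}.$$
We will use the identities
$$\frac1\tau+k=\frac1c,\qquad c+ck\tau=\tau.\tag{3}$$
Since $\delta\le\operatorname{diam}G(\bar x)$, the next result contains both cases of Theorem 1.

**Theorem 2** *Let $a,b,c,k>0$ with $ck<1$. Suppose that (1) and (2) hold, that $\delta<b$, and that (A) or (B) holds. Take*
$$0<r\le\min\{a,\ c(b-\delta)\},$$
*and in case (A) take $r$ so small that $\operatorname{gph}H\cap\big(B(\bar x,r)\times B(\bar w,r/\tau)\big)$ is closed. Then*
$$d(x,H^{-1}(y))\le\tau\,d(y,H(x))\tag{4}$$
*whenever*
$$2\|x-\bar x\|+\tau\|y-\bar w\|<r.\tag{5}$$
*In particular, $H$ is metrically regular at $\bar x$ for $\bar w$ with constant $\tau$.*

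*Proof* Fix $(x,y)$ satisfying (5). If $u\in B(\bar x,r)$ and $z\in G(u)$, then $\|z-\bar z\|\le kr+\delta$ by (2). Hence, by (3) and (5),
$$\|y-z-\bar y\|\le\|y-\bar w\|+\|z-\bar z\|\le \frac r\tau+kr+\delta=\frac rc+\delta\le b.$$
So (1) gives
$$d(u,F^{-1}(y-z))\le c\,d(y-z,F(u))\quad\text{for all }u\in B(\bar x,r),\ z\in G(u).\tag{6}$$

Set
$$m:=\inf_{u\in X}\big\{\|u-x\|+\tau\,d(y,H(u))\big\}.\tag{7}$$
The choice $u=x$ gives $m\le\tau\,d(y,H(x))$. The choice $u=\bar x$, together with $\bar w\in H(\bar x)$ and (5), gives $m<r-\|x-\bar x\|$. It therefore suffices to find a point of $H^{-1}(y)$ in $B(x,s)$ for each $s$ with $m<s<r-\|x-\bar x\|$. Fix such an $s$, and note that $B(x,s)\subset B(\bar x,r)$.

Since $m<s$ and $H=F+G$, there are $x_0$, $z_0$ and $t_0>0$ such that, for $n=0$,
$$z_n\in G(x_n),\qquad d(y-z_n,F(x_n))<t_n,\qquad \|x_n-x\|+\tau t_n\le s.\tag{8}$$
Put $t_n:=(ck)^nt_0$ and suppose that (8) holds for some $n$. Then $x_n\in B(x,s)$, so (6) provides $x_{n+1}$ with
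$$y-z_n\in F(x_{n+1}),\qquad \|x_{n+1}-x_n\|<ct_n.\tag{9}$$
By (3), $ct_n+\tau t_{n+1}=\tau t_n$, so the last condition in (8) holds for $n+1$. In particular $x_{n+1}\in B(x,s)$, and (2) provides $z_{n+1}$ with
$$z_{n+1}\in G(x_{n+1}),\qquad \|z_{n+1}-z_n\|<kct_n=t_{n+1}.\tag{10}$$
By (9) and (10), the first two conditions in (8) also hold for $n+1$.

Since $\sum t_n<\infty$, the sequences converge: $x_n\to\hat x\in B(x,s)$ and $z_n\to\hat z$. In case (B), (9) and (10) give $y-\hat z\in F(\hat x)$ and $\hat z\in G(\hat x)$. In case (A), the points $(x_{n+1},\,y-z_n+z_{n+1})\in\operatorname{gph}H$ tend to $(\hat x,y)$, and they eventually lie in $B(\bar x,r)\times B(\bar w,r/\tau)$ because $\|y-\bar w\|<r/\tau$. In both cases $y\in H(\hat x)$. $\square$

Restricting the infimum in (7) to $u\in H^{-1}(y)$ shows that $m\le d(x,H^{-1}(y))$. The proof thus yields the exact formula $d(x,H^{-1}(y))=m$ for every $(x,y)$ satisfying (5).

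The following example shows that Theorem 2 covers perturbations excluded by Theorem 1, and that neither result survives equality in the bound.

**Example 1** Let $X=Y=\mathbb R$, $\bar x=\bar y=\bar z=0$ and
$$F(x):=\{x\}\cup[\,1-|x|,\,1\,].$$
The graph of $F$ is closed. For $y\le1$ we have $F^{-1}(y)=\{y\}\cup\{u\mid |u|\ge1-y\}$, and so
$$d(x,F^{-1}(y))=\min\big\{|x-y|,\ \max\{0,\,1-y-|x|\}\big\}=d(y,F(x)).$$
Thus (1) holds with $b=c=1$ and any $a>0$. It fails for every $b>1$, whatever $a$ and $c$ are, because $d(0,F^{-1}(y))=y$ and $d(y,F(0))=y-1$ for $y>1$. The two perturbations below are constant and have closed graphs, so (2) holds with any $k\in(0,1)$, and (B) holds.

(i) Let $G(x):=\{-\frac34,0,\frac34\}$. Then $\delta=\frac34<1$, and Theorem 2 shows that $F+G$ is metrically regular at $0$ for $0$. Theorem 1 does not apply, since $\operatorname{diam}G(0)=\frac32$.

(ii) Let $G(x):=\{-1,0\}$, so that $\delta=\operatorname{diam}G(0)=b=1$. Here
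$$H(x)=\{x,\,x-1\}\cup[\,1-|x|,\,1\,]\cup[\,-|x|,\,0\,],$$
and (A) holds as well. For $0<t<\frac12$ we have $0\in H(t)$ and $H^{-1}(t^2)=\{t^2\}\cup\{u\mid |u|\ge1-t^2\}$. Therefore
$$d(t,H^{-1}(t^2))=t-t^2,\qquad d(t^2,H(t))\le t^2.$$
Letting $t\to0^+$ shows that $H$ is not metrically regular at $0$ for $0$ with any constant.
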